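# Faithfully Convex Programs: Closing the Duality Gap with Multipliers That Diverge Independently of the Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consistent program on $R^n$ with faithfully convex constraints has no duality gap, but its multipliers may have to tend to infinity. We show that one sequence of multipliers closes the gap for all finite convex objectives with finite optimal value, each objective requiring only a constant shift. This follows from an asymptotic splitting of the dual function, valid on its upper level sets as the multipliers of all implicit equality constraints grow. One term attains its maximum, and the other does not involve the objective. A common sequence also exists for each consistent system from any convex cone of functions in which consistency rules out a gap, although not for every individual gap-free system. For analytic constraints it can be taken on a polynomial path, and for polynomial constraints we find the least degree that always suffices.

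## 1. Introduction

Consider real-valued convex functions $f_0,f_1,\dots,f_m$ on a nonempty convex set $C\subset R^n$, and write $f=(f_1,\dots,f_m)$. We are concerned with the program

$$\text{(P)}\qquad \text{minimize } f_0(x)\text{ over } C \text{ subject to } f(x)\le 0$$

and its Lagrangian dual

$$\text{(P*)}\qquad \text{maximize } g(y)\text{ over } R^m_+,$$

where

$$g(y)=\inf_{x\in C}L(x,y),\qquad L(x,y)=f_0(x)+y\cdot f(x). \tag{1}$$

Put $\alpha=\inf(P)$. A sequence $y^k\in R^m_+$ is *maximizing* if $g(y^k)\to\sup(P^*)$. When (P*) has no optimal solution, a method that maximizes $g$ must follow an unbounded sequence. If the same constraints are used with many objectives, one would like to know whether this sequence must be found anew each time.

Under the Slater condition, with $\alpha$ finite, no divergence is needed, since $\inf(P)=\max(P^*)$ (Refs. 1–2). Rockafellar (Ref. 3) replaced that condition by one on the individual functions. A finite convex function on $R^n$ is *faithfully convex* if, whenever it is affine on a segment, it is affine on the line containing the segment. His theorem states that

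$$\inf(P)=\sup(P^*) \tag{2}$$

if $C=R^n$, the functions $f_0,\dots,f_m$ are faithfully convex, and (P) is consistent.

These functions were studied further, under the name weakly analytic, by Kummer and others (Ref. 4). Tseng (Ref. 5) treated extended-real-valued versions and also proved (2) for separable programs. Champion (Ref. 6) derived (2) from a continuity property of the constraint sets. Necessary and sufficient conditions for (2) to hold with every objective appear in Refs. 7–9. In all these results, the maximizing sequence may depend on the objective in an arbitrary way.

Another line of work restores dual attainment by replacing $C$ in (1) with a smaller set. This is the reduction method of Abrams and Kerzner (Ref. 10) and the facial reduction of Borwein and Wolkowicz (Ref. 11); see also Ref. 12. For a given conic program, Lourenço, Muramatsu, and Tsuchiya (Ref. 13) construct nearly optimal solutions by adding suitable multiples of reducing directions. We use both ideas.

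Our purpose is to strengthen (2), with no assumption beyond Rockafellar's, to

$$\inf(P)=\lim_{k\to\infty} g(w+z^k), \tag{3}$$

where *the sequence $z^k$ depends only on the constraints*, and only the constant vector $w$ depends on $f_0$. Section 2 obtains (3) from an asymptotic formula for $g$. The formula also describes all maximizing sequences along which the multipliers of the implicit equality constraints diverge. Section 3 proves (3) for other classes of programs and shows that (3) is strictly stronger than the validity of (2) for every objective. Section 4 treats analytic and polynomial constraints.

## 2. Main Result

Let $C=R^n$, and let (P) be consistent. Denote by $I$ the set of indices $i\ge1$ such that $f_i$ vanishes at every feasible point, and by $J$ the set of remaining indices. Assume that $f_i$ is faithfully convex for $i\in I$.

A finite convex function that is affine on a line is affine, with the same slope, on every parallel line (Ref. 1, Section 8). Let $M$ be the subspace of directions in which all the $f_i$, $i\in I$, are affine. These functions vanish on segments joining feasible points, so the feasible set lies in a single translate $D$ of $M$. The set

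$$\Lambda=\{u\in R^m \mid \text{for some } x\in D,\ u_i=f_i(x)\text{ for all } i\in I\}$$

is a subspace. Its orthogonal complement consists of the vectors $z$ such that $z_i=0$ for $i\in J$ and $z\cdot f$ vanishes on $D$. Decompose each $y\in R^m$ as

$$y=y'+y'',\qquad y'\in\Lambda,\quad y''\in\Lambda^\perp .$$

If $y\ge 0$, then $y'$ belongs to $\Lambda_+=\{w\in\Lambda\mid w_i\ge0,\ i\in J\}$. Define

$$\hat g(w)=\inf_{x\in D}L(x,w)\quad(w\in\Lambda_+),\qquad \theta(z)=\inf_{x\in R^n}z\cdot f(x)\quad(z\in\Lambda^\perp).$$

Evaluation at feasible points gives $\hat g\le\alpha$ and $\theta\le0$. Call a sequence $z^k\in\Lambda^\perp$ *balanced* if $\theta(z^k)\to0$ and $z^k_i\to+\infty$ for every $i\in I$. Of the objects just introduced, only $\hat g$ involves the objective.

**Theorem 2.1.** Suppose that $C=R^n$, that (P) is consistent, and that $f_i$ is faithfully convex for $i\in I$. Let $f_0$ be any finite convex function for which $\alpha$ is finite.

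(a) Balanced sequences exist.

(b) The upper level sets of $\hat g$ are compact, and $\max\hat g=\alpha$.

(c) For each real $\beta$,

$$g(y)=\hat g(y')+\theta(y'')+o(1)\qquad\text{as }\ \min_{i\in I}y_i\to+\infty, \tag{4}$$

uniformly over the vectors $y\in R^m_+$ for which $g(y)\ge\beta$ or $\hat g(y')+\theta(y'')\ge\beta$. If $I$ is empty, (4) holds with no error term.

**Corollary 2.1.** Under these hypotheses, let $y^k\in R^m_+$ satisfy $y^k_i\to+\infty$ for all $i\in I$. Then $g(y^k)\to\alpha$ if and only if $\hat g((y^k)')\to\alpha$ and $(y^k)''$ is balanced. In particular, (3) holds for every balanced sequence $z^k$ and every maximizer $w$ of $\hat g$; here $w+z^k\ge0$ for large $k$.

Thus, once such a maximizing sequence is known for one objective, its projection on $\Lambda^\perp$ serves for all the others. Any maximizing sequence can be made to diverge in the required way by adding a balanced one, because $g(y+z)\ge g(y)+\theta(z)$.

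For example, let $f_1=x_1^2$ and $f_2=x_2^2-x_1$ on $R^2$. Then $D=\{0\}$ and $\Lambda=\{0\}$, and (4) reads

$$g(y)=f_0(0)-y_2^2/(4y_1)+o(1).$$

Whatever the finite convex objective, a sequence with $y_1,y_2\to\infty$ is maximizing exactly when $y_2^2/y_1\to0$. The choice $f_0=x_1$, $y_1=y_2$ shows that the restriction to level sets in (c) is needed.

The attainment in (b) is essentially known from the reduction method (Refs. 10–11), and (a) is an application of Ref. 3. The new assertions are (c) and the corollary. As in Ref. 3, we shall minimize over a subspace of affine directions.

**Proof of Theorem 2.1.** Averaging feasible points gives one at which $f_i<0$ for all $i\in J$. Take it as the origin. Then $D=M$, and each $f_i$ with $i\in I$ is linear on $M$ and satisfies

$$f_i(x+v)=f_i(x)+f_i(v),\qquad x\in R^n,\ v\in M. \tag{5}$$

(a) If $I$ is empty, take $z^k=0$. Otherwise, suppose that $f_i(x)\le0$ for all $i\in I$. For small $\varepsilon>0$ the point $\varepsilon x$ is feasible, so $0=f_i(\varepsilon x)\le\varepsilon f_i(x)$ for $i\in I$. Hence the minimum of $k\sum_{i\in I}f_i$, subject only to the constraints indexed by $I$, is zero.

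A sum of faithfully convex functions is faithfully convex. Rockafellar's theorem therefore yields a vector $z^k$, supported on $I$, with

$$z_i^k\ge k\quad(i\in I),\qquad z^k\cdot f\ge-1/k\ \text{ on }R^n.$$

On $M$ the function $z^k\cdot f$ is linear and bounded below, hence zero. Thus $z^k\in\Lambda^\perp$, and the sequence is balanced.

(b) For $u\in\Lambda$, put

$$\hat p(u)=\inf\{f_0(x)\mid x\in M,\ f_i(x)=u_i\ (i\in I),\ f_i(x)\le u_i\ (i\in J)\}.$$

This function is convex, and $\hat p(0)=\alpha$. The equations have a solution $x\in M$ depending linearly on $u$, and for small $u$ this solution also satisfies the inequalities. Hence there are $\rho>0$ and $B$ such that $\hat p(u)\le B$ for $|u|\le\rho$. It follows that $\hat p$ is proper and has a subgradient $-\bar w\in\Lambda$ at $0$.

For $w\in\Lambda$, the infimum of $\hat p(u)+w\cdot u$ over $\Lambda$ equals $\hat g(w)$ if $w\in\Lambda_+$, and $-\infty$ otherwise. Consequently $\bar w\in\Lambda_+$ and $\hat g(\bar w)=\alpha$. Moreover, $\hat g(w)\le B-\rho|w|$. Since $\hat g$ is upper semicontinuous, (b) follows.

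(c) If $M=R^n$, then $y''\cdot f\equiv0$ and (4) is exact. Assume that $M^\perp\ne\{0\}$, and let $y$ satisfy one of the two inequalities in (c). Since $g(y)\le\hat g(y')$ and $\theta(y'')\le0$, we have $\hat g(y')\ge\beta$ in either case. By (b), $y'$ lies in a fixed compact set. All constants below are independent of $y$.

For $x\in M^\perp$, define

$$\Phi(x)=\inf_{v\in M}L(x+v,y),\qquad \psi(x)=\inf_{v\in M}L(x+v,y'),\qquad F(x)=y''\cdot f(x).$$

By (5), $y''\cdot f$ is invariant under translation by $M$. Therefore

$$\Phi=\psi+F,\qquad \inf\Phi=g(y),\qquad \inf F=\theta(y''),\qquad \psi(0)=\hat g(y'),\qquad F(0)=0. \tag{6}$$

We first show that, for some constant $\kappa>0$,

$$|\psi(x)-\psi(0)|\le\kappa|x|\qquad\text{if }|x|\le1. \tag{7}$$

The function $\psi$ need not be convex, since $y'$ may have negative components. However, (5) gives $\psi=\chi+\sum_{i\in I}y_i'f_i$, where

$$\chi(x)=\inf_{v\in M}\Big\{f_0(x+v)+\sum_{i\in J}y'_if_i(x+v)+\sum_{i\in I}y_i'f_i(v)\Big\}$$

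is convex. Taking $v=0$ shows that $\chi<+\infty$ everywhere and that $\chi$ is at most a constant $B_1$ on the unit ball. Since $\chi(0)=\hat g(y')\ge\beta$, the function $\chi$ is finite, and convexity gives $|\chi(x)-\chi(0)|\le(B_1-\beta)|x|$ on that ball. The $f_i$ are Lipschitz there and $y'$ is bounded, so (7) follows.

Next, with $b=\alpha-\beta+\kappa$, we have

$$F(x)\ge-b\qquad\text{if }|x|\le1. \tag{8}$$

Indeed, if $g(y)\ge\beta$, then $F=\Phi-\psi\ge\beta-(\alpha+\kappa)$ on the ball. In the other case, $F\ge\theta(y'')\ge\beta-\alpha$.

Fix $\delta\in(0,1]$. For $i\in I$, the quantity $f_i(x)-2f_i(x/2)$ is nonnegative, and it vanishes only if $f_i$ is affine on $[0,x]$. If it vanishes for all $i\in I$, faithful convexity gives $x\in M$. Hence

$$\eta=\min\Big\{\sum_{i\in I}[f_i(x)-2f_i(x/2)]\ \Big|\ x\in M^\perp,\ |x|=\delta\Big\}>0 .$$

Since $y'$ is bounded, $\mu=\min_{i\in I}y''_i$ tends to infinity with $\min_{i\in I}y_i$. Once $\mu\ge0$, the function $F$ is convex, and for $|x|=\delta$ we obtain from (8)

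$$F(x)=2F(x/2)+\sum_{i\in I}y_i''[f_i(x)-2f_i(x/2)]\ge\mu\eta-2b .$$

Suppose that $\mu\eta-2b>\kappa\delta$. By (6) and (7), the convex functions $F$ and $\Phi$ are then larger at every point of the sphere $|x|=\delta$ than at the origin. Both attain their infima over $M^\perp$ in the ball $|x|\le\delta$. On this ball, $\Phi-F$ differs from $\hat g(y')$ by at most $\kappa\delta$. Thus

$$|g(y)-\hat g(y')-\theta(y'')|\le\kappa\delta .$$

As $\delta$ is arbitrary, (c) is proved. ∎

**Proof of Corollary 2.1.** By (c), with any $\beta<\alpha$, we have $g(y^k)\to\alpha$ if and only if $\hat g((y^k)')+\theta((y^k)'')\to\alpha$. Since $\hat g\le\alpha$ and $\theta\le0$, this means that the two terms tend to $\alpha$ and $0$. In that case $(y^k)'$ is bounded by (b), so the components of $(y^k)''$ indexed by $I$ diverge. ∎

## 3. Other Classes of Programs

We return to a general convex set $C$. The next theorem shows that any result of type (2) for convex cones of functions can be strengthened to (3).

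**Theorem 3.1.** Let $\mathcal F\subset\mathcal G$ be convex cones of real-valued convex functions on $C$, containing $0$. The following are equivalent.

(a) Every consistent program with constraints in $\mathcal F$ and objective in $\mathcal G$ satisfies (2).

(b) For every consistent system $f_1,\dots,f_m\in\mathcal F$ there is a sequence $z^k\in R^m_+$ such that, for every $f_0\in\mathcal G$, (3) holds with some $w\in R^m_+$.

Tseng's theorem (Ref. 5) gives (a) when $C=R^n$ and $\mathcal F=\mathcal G$ consists of the finite separable convex functions. Hence (b) holds for these programs as well.

The proof uses the following form of facial reduction (cf. Ref. 11).

**Lemma 3.1.** If the constraints are consistent, there are vectors $a^1,\dots,a^q\in R^m_+$, $0\le q\le m$, with the following properties. Put

$$G_j=a^j\cdot f,\qquad C_0=C,\qquad C_j=\{x\in C_{j-1}\mid G_j(x)\le0\}.$$

Then $G_j\ge0$ on $C_{j-1}$ and $C_j\ne C_{j-1}$. For every real-valued convex $f_0$ with $\alpha$ finite, there is $w\in R^m_+$ such that $L(\cdot,w)\ge\alpha$ on $C_q$.

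**Proof.** For as long as possible, choose $a^j\ge0$ so that $a^j\cdot f$ is nonnegative, but not identically zero, on $C_{j-1}$. The earlier functions $G_l$ vanish on $C_{j-1}$. Hence the $a^j$ are linearly independent, and the process stops with $q\le m$. Each $C_j$ is convex and contains the feasible set.

The set $V=\operatorname{conv}f(C_q)$ meets the polyhedron $-R^m_+$. By the stopping rule, every hyperplane separating these two sets contains $V$. Hence $\operatorname{ri}V$ meets $-R^m_+$ (Ref. 1, Theorem 20.2).

Now minimize $\tau$ subject to $u\le0$ over the points $(u,\tau)$ of

$$E=\operatorname{conv}\{(f(x),f_0(x))\mid x\in C_q\}.$$

By convexity of the $f_i$, the infimum is $\alpha$. The constraints are affine, and they hold at a point of $\operatorname{ri}E$, since $\operatorname{ri}E$ projects onto $\operatorname{ri}V$. Such a program has a Kuhn–Tucker vector $w$ (Ref. 1, Theorem 28.2), and this is the required vector. ∎

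**Proof of Theorem 3.1.** By weak duality, (b) implies (a). Assume (a), and apply the lemma. If $q=0$, take $z^k=0$. Otherwise, we claim that for $1\le j\le q$, $K>0$, and $\varepsilon>0$, there are $t_1,\dots,t_j\ge K$ such that

$$\sum_{l\le j}(t_l-\lambda_l)G_l\ge-\varepsilon\ \text{ on }C\qquad\text{for all }\lambda\in[0,K]^j. \tag{9}$$

For $j=1$, take $t_1=K$. For $j>1$, apply (a) to the objective $KG_j$ and the constraints $G_1,\dots,G_{j-1}$. This gives $\mu_l\ge0$ with

$$KG_j+\sum_{l<j}\mu_lG_l\ge-\varepsilon/2. \tag{10}$$

Put $t_j=K$, and choose $t_1,\dots,t_{j-1}$ by induction, with $K+\max_l\mu_l$ and $\varepsilon/2$ in place of $K$ and $\varepsilon$. Given $\lambda\in[0,K]^j$, let $\sigma=1-\lambda_j/K\in[0,1]$. Then

$$\sum_{l<j}(t_l-\lambda_l-\sigma\mu_l)G_l\ge-\varepsilon/2 .$$

Adding $\sigma$ times (10) proves (9).

Set $z^k=\sum_l t_la^l$, where $t$ satisfies (9) for $j=q$, $K=k$, and $\varepsilon=1/k$. Let $f_0\in\mathcal G$. If $\alpha=-\infty$, (3) is trivial. Otherwise take $w$ from the lemma. The objective $L(\cdot,w)$ belongs to $\mathcal G$, and it is at least $\alpha$ wherever $G_1,\dots,G_q\le0$. For each $\delta>0$, (a) gives $\lambda\ge0$ such that

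$$L(\cdot,w)+\sum_l\lambda_lG_l\ge\alpha-\delta\ \text{ on }C.$$

Adding (9), we find that $g(w+z^k)\ge\alpha-\delta-1/k$ for all $k\ge\max_l\lambda_l$. This proves (3). ∎

For an individual constraint system, the validity of (2) for every objective does not imply (3). It does not do so even if $w$ is allowed to vary in a bounded set.

**Example 3.1.** On $C=R^2$, write $t^+=\max\{t,0\}$ and take

$$f_1=x_1,\qquad f_2=-x_1,\qquad f_3=H\big((x_2^+)^2-x_1,\ x_2-1\big),\qquad H(a,b)=\sqrt{(a^+)^2+b^2}+b.$$

The function $H$ is convex, nonnegative, and nondecreasing in both arguments. It vanishes exactly when $a\le0$ and $b\le0$. Thus $f_3$ is convex and nondecreasing in $x_2$, and the feasible set is $S=\{0\}\times(-\infty,0]$.

Since $f_3(0,t)>0$ for $t>0$, every sequence $x^k$ whose constraint violations tend to zero satisfies $\operatorname{dist}(x^k,S)\to0$. By separation, a finite convex $f_0$ with $\alpha$ finite has an affine minorant that is at least $\alpha$ on $S$. Hence $\liminf f_0(x^k)\ge\alpha$. The perturbation function is therefore lower semicontinuous at $0$, and (2) holds for every finite convex objective (Ref. 1, Section 30).

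However, $f_3\to0$ as $x_2\to-\infty$ with $x_1$ fixed. For $f_0=0$, it follows that $g(y)=-\infty$ unless $y_1=y_2$. For $f_0=-x_2$, we have $\alpha=0$, and evaluation at $(t^2,t)$ gives

$$g(y)\le-t+(y_1-y_2)t^2,\qquad 0<t\le1.$$

Every maximizing sequence then has $y_1-y_2\to+\infty$. So the distance between maximizing sequences for these two objectives always tends to infinity.

The obstruction can be located in the convex set of consistent right-hand sides,

$$U=\{u\in R^m\mid f(x)\le u\text{ for some }x\in C\}. \tag{11}$$

For a convex set $V$ containing $0$, let $N(V)$ be the subspace of vectors $u$ such that $\pm\varepsilon u\in V$ for some $\varepsilon>0$.

**Theorem 3.2.** Let $U$ be a convex set with $0\in U=U+R^m_+$.

(a) Suppose that $N(U)=N(\operatorname{cl}U)$. Then there is a sequence $z^k\in R^m$, depending only on $U$, with the following property. For every constraint system satisfying (11), and every real-valued $f_0$, convex or not, with $g\not\equiv-\infty$, problem (P*) has a maximizing sequence $z^k+w^k$ in which $w^k$ converges.

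(b) Suppose that $N(U)\ne N(\operatorname{cl}U)$. Then there are a constraint system satisfying (11) and two convex objectives, both satisfying (2), such that the distance between any maximizing sequences for the two tends to infinity.

The condition in (a) holds whenever $U$ is closed. This includes the classical case where $C$ is closed, the constraints are lower semicontinuous, and the feasible set is bounded.

**Proof.** (a) Write $N=N(U)$. Let $B$ be the closed unit ball, and let $K$ be the projection of $B\cap\operatorname{cl}U$ on $N^\perp$. If $\pm v\in K$, then the cone generated by $\operatorname{cl}U$, which contains $N$, contains $\pm v$. Hence $v\in N\cap N^\perp=\{0\}$. So $0$ is an extreme point of $K$.

It follows that $(0,1/k)$ lies outside the closed convex set

$$\operatorname{conv}\{(v,k|v|)\mid v\in K\}-(\{0\}\times R_+).$$

A strictly separating hyperplane cannot be vertical, since the set contains the origin. We obtain $z^k\in N^\perp$ with

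$$z^k\cdot u\ge k\operatorname{dist}(u,N)-1/k,\qquad u\in B\cap\operatorname{cl}U. \tag{12}$$

Given $f_0$, extend $g$ by $-\infty$ outside $R^m_+$, and put $\pi(u)=\sup_y\{g(y)-y\cdot u\}$. This is a closed proper convex function, and $g(y)=\inf_u\{\pi(u)+y\cdot u\}$. It is finite on $U$, because $f(x)\le u$ implies $\pi(u)\le f_0(x)$. It equals $+\infty$ at each $u\notin\operatorname{cl}U$. Indeed, separation gives $a\ge0$ and $c>a\cdot u$ with $a\cdot f\ge c$ on $C$, and then $g(y+ta)\ge g(y)+tc$ for $t\ge0$.

Let $\gamma=\pi(0)=\sup(P^*)$. Since $\pi$ is finite near $0$ in $N$, there is $w\in N$ with $\pi(u)+w\cdot u\ge\gamma$ on $N$. Fix $\delta>0$, and put

$$\varphi(u)=\pi(u)+w\cdot u+\delta|u|,\qquad \varphi_k(u)=\varphi(u)+z^k\cdot u .$$

We have $\varphi\ge\gamma+\delta|u|$ on $N$, while (12) gives $\varphi_k\ge\varphi+k\operatorname{dist}(\cdot,N)-1/k$ on $B$. By compactness and lower semicontinuity, for large $k$ we have $\varphi_k\ge\gamma-\delta$ on $B$ and $\varphi_k>\gamma=\varphi_k(0)$ on the unit sphere. By convexity, $\varphi_k\ge\gamma-\delta$ everywhere. Fenchel's duality theorem (Ref. 1, Theorem 31.1) now gives

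$$\max_{|v|\le\delta}g(z^k+w+v)=\inf\varphi_k\ge\gamma-\delta$$

for all large $k$. Letting $\delta$ decrease to zero slowly enough with $k$ proves (a), with $w^k\to w$.

(b) Take $C=U$ and $f(x)=x$, and let $K$ now be the convex cone generated by $U$. Choose $e$ with $\pm e\in\operatorname{cl}U$ and $-e\notin K$.

We separate lexicographically. There is $b^1\ne0$ with $b^1\cdot u\ge0$ on $K$ and $b^1\cdot e\ge0$. If $b^1\cdot e=0$, repeat the step within the subspace orthogonal to $b^1$, using its intersection with $K$, and continue in this way. The dimension falls while $e$ remains in the subspace, so the process ends. After scaling, we have $b^1,\dots,b^r$ such that $b^j\cdot e=0$ for $j<r$ and $b^r\cdot e=1$. For $u\in K$, the first nonzero number among the $b^j\cdot u$, if there is one, is positive.

Put $c^k=\sum_jk^{r-j+1}b^j$. Then $c^k\cdot e=k$, and for each $u\in U$ we have $c^k\cdot u\ge0$ for large $k$. In particular, $c^k\ge0$ for all $k$ from some $k_0$ on. The function

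$$f_0(x)=\sup_{k\ge k_0}\{-c^k\cdot x-1/k\}$$

is finite and convex on $U$. Since $f_0(0)=0$ and $g(c^k)\ge-1/k$, (2) holds with value $0$.

For $0<t\le1$ and $\varepsilon>0$, the point $te+\varepsilon(1,\dots,1)$ lies in $U$, and there $f_0\le\sup_k(-kt-1/k)\le-2\sqrt t$. Hence $g(y)\le-2\sqrt t+t\,y\cdot e$, so maximizing sequences satisfy $y^k\cdot e\to+\infty$. For the zero objective, (2) is trivial and $g(y)\le-|y\cdot e|$, so maximizing sequences satisfy $y^k\cdot e\to0$. ∎

## 4. Polynomial Paths of Multipliers

For analytic constraints, the common sequence can be given an explicit form.

**Theorem 4.1.** Let $C=R^n$, and let the constraints be consistent, convex, and real-analytic. There are integers $d\ge2$ and $q\le\min\{m,n\}$ and vectors $a^1,\dots,a^q\in R^m_+$, depending only on the constraints, such that the path

$$z(s)=s\,a^q+s^{1+d}a^{q-1}+\dots+s^{1+d+\dots+d^{q-1}}a^1$$

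has the following property. For every finite convex $f_0$ with $\alpha$ finite, there is $w\in R^m_+$ such that

$$0\le\alpha-g(w+z(s))=O(s^{-1/(d-1)})\qquad\text{as }s\to+\infty. \tag{13}$$

If the constraints are polynomials, any bound $d\ge2$ on their degrees will serve. For even $d$, the resulting degree bound $1+d+\dots+d^{\min\{m,n\}-1}$ cannot be lowered, even if the path may depend on the objective and no rate of convergence is required.

The stepwise estimate below is of the kind used to derive error bounds from facial reduction (Ref. 14). For convex polynomial systems, the error-bound exponent $d^{-n}$ asked for in Ref. 15 was obtained in Ref. 16. The constraints in our extremal example are those of Ref. 15, Example 3.1.

**Proof.** Place the origin at a feasible point, and use Lemma 3.1. Each $G_j$ is analytic and vanishes on the convex set $C_j$, hence on its affine hull. By induction, the $C_j$ are subspaces. Their dimensions decrease strictly, so $q\le n$. Moreover, $G_j$ is invariant under translation by $C_j$.

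On $E_j=C_{j-1}\cap C_j^\perp$, the function $G_j$ is positive except at $0$. The Łojasiewicz inequality (Ref. 17) bounds the absolute value of an analytic function from below, on a compact set, by a constant times a power of the distance to its zero set. Thus there are $c>0$ and $d\ge2$ such that, for all $j$,

$$G_j(x)\ge c|x|^d,\qquad x\in E_j,\ |x|\le1. \tag{14}$$

For polynomials of degree at most $d$, (14) holds with that $d$. To see this, let $v\in E_j$ be a unit vector and let $0<r\le1$. By convexity, the polynomial $\tau\mapsto G_j(r\tau v)$ has supremum norm $G_j(rv)$ on $[0,1]$. Its coefficients are therefore at most $c_dG_j(rv)$ in absolute value, where $c_d$ depends only on $d$. Evaluation at $\tau=1/r$ gives $G_j(v)\le(d+1)c_dr^{-d}G_j(rv)$. Since $G_j$ has a positive minimum on the unit sphere of $E_j$, (14) follows.

Write $r_j=\operatorname{dist}(x,C_j)$, so that $r_0=0$. We claim that, for some $b>0$,

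$$G_j(x)\ge c\min\{r_j^d,r_j\}-b\,r_{j-1},\qquad x\in R^n. \tag{15}$$

By invariance, we may assume that $x\in C_j^\perp$. Suppose first that $|x|\le1$. The projection of $x$ on $C_{j-1}$ lies in $E_j$, at distance $r_{j-1}$ from $x$. Since $G_j-c|\cdot|^d$ is Lipschitz on the unit ball, (14) gives (15). If $|x|>1$, apply this case to $x/|x|$ and use $G_j(x)\ge|x|\,G_j(x/|x|)$.

Given $f_0$, take $w$ from Lemma 3.1. The function $x\mapsto\inf_{v\in C_q}L(x+v,w)$ on $C_q^\perp$ is finite and convex, and it is at least $\alpha$ at $0$. A subgradient there shows that $L(x,w)\ge\alpha-b\,r_q$, after enlarging $b$ if necessary.

Put $t_{q+1}=1$ and $t_j=s\,t_{j+1}^d$, so that $z(s)=\sum_jt_ja^j$. By (15),

$$L(x,w+z(s))-\alpha\ge\sum_{j=1}^q\big[c\,t_j\min\{r_j^d,r_j\}-b\,t_{j+1}r_j\big].$$

Let $s\ge\max\{1,b/c\}$. If $r_j\ge1$, the $j$th term is nonnegative. Otherwise it equals $cs\tau^d-b\tau$ with $\tau=t_{j+1}r_j$, which is at least $-b\,(b/(cs))^{1/(d-1)}$. Together with weak duality, this proves (13).

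Finally, let $d$ be even and put $\nu=\min\{m,n\}$. Take

$$f_0=-x_\nu,\qquad f_1=x_1^d,\qquad f_j=x_j^d-x_{j-1}\quad(2\le j\le\nu),$$

and let any remaining constraint functions be zero. Here $\alpha=0$, and $g(y)=-\infty$ unless $y_1,\dots,y_\nu>0$. In the latter case, minimizing in each variable separately gives

$$g(y)=-(d-1)\,d^{-d/(d-1)}\Big[y_\nu^{-1/(d-1)}+\sum_{j<\nu}\big(y_{j+1}^d/y_j\big)^{1/(d-1)}\Big].$$

If $g(y(s))\to0$ along a polynomial path, then $\deg y_\nu\ge1$ and $\deg y_j\ge1+d\deg y_{j+1}$ for $j<\nu$. Hence $\deg y_1\ge1+d+\dots+d^{\nu-1}$. ∎

## References

1. Rockafellar, R. T., *Convex Analysis*, Princeton University Press, 1970.
2. Fan, K., Glicksberg, I., and Hoffman, A. J., *Systems of Inequalities Involving Convex Functions*, Proceedings of the American Mathematical Society, Vol. 8, 1957.
3. Rockafellar, R. T., *Ordinary Convex Programs Without a Duality Gap*, Journal of Optimization Theory and Applications, Vol. 7, 1971.
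4. Bank, B., Guddat, J., Klatte, D., Kummer, B., and Tammer, K., *Non-Linear Parametric Optimization*, Birkhäuser, 1983.
5. Tseng, P., *Some Convex Programs Without a Duality Gap*, Mathematical Programming, Vol. 116, 2009.
6. Champion, T., *Duality Gap in Convex Programming*, Mathematical Programming, Vol. 99, 2004.
7. Jeroslow, R. G., *Uniform Duality in Semi-Infinite Convex Optimization*, Mathematical Programming, Vol. 27, 1983.
8. Jeyakumar, V., and Li, G., *New Dual Constraint Qualifications Characterizing Zero Duality Gaps of Convex Programs and Semidefinite Programs*, Nonlinear Analysis, Vol. 71, 2009.
9. Ernst, E., and Volle, M., *Zero Duality Gap for Convex Programs: A Generalization of the Clark–Duffin Theorem*, Journal of Optimization Theory and Applications, Vol. 158, 2013.
10. Abrams, R. A., and Kerzner, L., *A Simplified Test for Optimality*, Journal of Optimization Theory and Applications, Vol. 25, 1978.
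11. Borwein, J. M., and Wolkowicz, H., *Regularizing the Abstract Convex Program*, Journal of Mathematical Analysis and Applications, Vol. 83, 1981.
12. Scott, M. S., *Bilateral Facial Reduction: Qualification-Free Subdifferential Calculus and Exact Duality*, arXiv:2510.12244, 2025.
13. Lourenço, B. F., Muramatsu, M., and Tsuchiya, T., *Solving SDP Completely with an Interior Point Oracle*, Optimization Methods and Software, Vol. 36, 2021.
14. Sturm, J. F., *Error Bounds for Linear Matrix Inequalities*, SIAM Journal on Optimization, Vol. 10, 2000.
15. Borwein, J. M., Li, G., and Yao, L., *Analysis of the Convergence Rate for the Cyclic Projection Algorithm Applied to Basic Semialgebraic Convex Sets*, SIAM Journal on Optimization, Vol. 24, 2014; arXiv:1304.7965.
16. *Error Bound for Convex Inequality Systems via Error-Bound Residual Functions*, arXiv:2612.36997, 2026.
17. Łojasiewicz, S., *Sur le Problème de la Division*, Studia Mathematica, Vol. 18, 1959.
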